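# Goodness-of-fit tests in structural equation modeling for diffusion processes when latent factors are unidentified

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the quasi-likelihood ratio test of fit for recursive structural equation models in which every latent factor has two pure indicators. Identifiability is not assumed. If negative variances are admitted in the fit, the usual chi-squared test is uniformly valid, for any number of factors and any pattern of zero or small paths. If variances are kept positive, the least favourable limit has one more degree of freedom for each factor. For saturated structural models we give a finite-sample bound that is sharp to within one observation. We also correct the degrees of freedom of the test that follows sparse estimation, and prove its validity without a lower bound on the nonzero paths.

## 1. Introduction

We study structural equation modeling (SEM) for diffusion processes at and near parameter values where the model is not identified. We begin with the model. An $m$-dimensional process $f_t$ satisfies
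$$f_t=\mathbf Bf_t+\zeta_t .\tag{1.1}$$
Its first $k\ge1$ components are latent, and each has two pure indicators. The other components are observed:
$$\mathbb X_t^{(a1)}=f_t^{(a)}+\varepsilon_t^{(a1)},\quad \mathbb X_t^{(a2)}=\lambda_af_t^{(a)}+\varepsilon_t^{(a2)}\quad(a\le k),\qquad \mathbb X_t^{(a1)}=f_t^{(a)}\quad(a>k).\tag{1.2}$$
Thus $\mathbb X_t=\mathbf\Lambda f_t+\varepsilon_t$ has dimension $p=m+k$ and consists of $m$ blocks. The disturbances satisfy
$$d\zeta_t=\mu_{1,t}\,dt+\mathbf\Omega^{1/2}dW_{1,t},\qquad d\varepsilon_t=\mu_{2,t}\,dt+\mathbf\Psi^{1/2}dW_{2,t}.$$
Here $W_1$ and $W_2$ are independent Wiener processes. The matrix $\mathbf\Psi$ is diagonal, with entries $\psi_{a1},\psi_{a2}$ for $a\le k$ and zeros elsewhere. We observe $\mathbb X$ at the times $ih_n$, $i=0,\dots,n$.

The free parameters are described by a path diagram $G$ on the nodes $1,\dots,m$. An arrow $b\to a$ frees $\mathbf B_{ab}$, and an edge $a\leftrightarrow b$ frees $\mathbf\Omega_{ab}$. The entry freed by an edge $e$ is its weight $\beta_e$. All other entries of $\mathbf B$, and all other off-diagonal entries of $\mathbf\Omega$, are zero. The parameter $\theta=(\beta_e,\mathbf\Omega_{aa},\lambda_a,\psi_{aj})$ has dimension $q=|G|+m+3k$, where $|G|$ is the number of edges. The covariance structure is
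$$\mathbf\Sigma(\theta)=\mathbf\Lambda\mathbf\Phi\mathbf\Lambda^\top+\mathbf\Psi,\qquad \mathbf\Phi=(\mathbb I-\mathbf B)^{-1}\mathbf\Omega(\mathbb I-\mathbf B)^{-\top}.$$
Further indicators of a LISREL model can be entered as observed components of $f_t$. They may have cross-loadings and mutually correlated errors.

Kusano and Uchida [10] developed SEM and sparse estimation in SEM (SSEM) for diffusion processes. Under an identifiability condition, they obtained chi-squared limits for the test of fit, both before and after sparse estimation. Their first example has three factors with two indicators each. To prove that it is identified, they require the paths between the factors to be nonzero.

Some such requirement is needed. Call a latent node *detached* if all edges meeting it have weight zero. Its block of $\mathbf\Sigma(\theta)$ then has three distinct entries and four parameters. Data close to this situation are called empirically underidentified; see Rindskopf [12] and Bollen [2]. Yet zero paths are exactly what sparse estimation looks for. We therefore ask: **does the chi-squared test remain valid when the paths that identify the model are zero or small?**

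The answer depends on how the model is fitted. If negative variances are admitted, the test is uniformly valid with its nominal degrees of freedom (Theorem 1). If they are not, it is invalid, and we find its exact asymptotic size (Theorem 2). For the three-factor model of [10], the two sizes at the 5% level are $0.05$ and $0.182$. When the drifts vanish the increments are independent normal vectors, so these results also apply to classical SEM.

Several earlier works are related. Shapiro [15] treated overparameterized models whose Jacobian has locally constant rank, which fails when a node becomes detached. Drton [7] derived pointwise limits at singularities, in particular for the one-factor model; see also Chen et al. [4]. Savalei and Kolenikov [13] compared constrained and unconstrained fits with regard to true values on the boundary. Here all true variances are positive.

Uniformly valid procedures have been built with larger critical values. Andrews and Mikusheva [1] obtain these from a bound on the curvature of the model. Cox [5] reparameterizes models with one or two factors, and adds a degree of freedom when a weakly identified variance is a nuisance parameter.

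The closest results concern a single rank constraint, for which the nominal critical value is known to be conservative; see Schott [14], Cragg and Donald [6] and Guggenberger et al. [8]. This covers, for instance, $m=k=2$. With more factors, several rank constraints share the same loadings, and missing arrows add constraints that involve the unidentified variances. We know of no earlier uniform bound with the nominal degrees of freedom for such models.

From the work on rank tests, in particular [8], we take the idea of bounding a minimized statistic by its value at a point built from the true parameter. We write the model as a polynomial in the reciprocals of the factor variances, extending a form used in [5] for one factor. In these coordinates we adjust the factors one at a time. The successive moves are asymptotically straight and orthogonal, and each removes one degree of freedom.

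Volatilities are constant and the dimension is fixed. Models with only one pure indicator per factor, such as the second example of [10], are not covered. Proposition 1 shows that the conclusion can fail when the second indicators carry no signal.

Section 2 gives notation and assumptions. Sections 3 and 4 state the results for SEM and SSEM. Section 5 contains two examples and Section 6 the proofs. Two auxiliary arguments are placed in the Appendix.

## 2. Preliminaries

Let $\mathbb S$ be the space of symmetric $p\times p$ matrices, of dimension $\bar p=p(p+1)/2$. Let $\mathbb S_+$ be its positive definite cone. We write $\chi^2_r(\alpha)$ for the upper $\alpha$ point of $\chi^2_r$, where $0<\alpha<1$. The parents of $a$ are $\mathrm{pa}(a)=\{b:b\to a\}$. A node is an ancestor of $a$ if a nonempty directed path leads from it to $a$.

The set of proper parameters is
$$\Theta=\{\theta\in\mathbb R^q:\ \mathbf\Omega>0,\ \psi_{a1}>0,\ \psi_{a2}>0,\ \lambda_a\ne0\ \ (a\le k)\}.$$
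Any of the weights may vanish on $\Theta$. Let $\iota(G)$ be the number of latent nodes that meet no edge of $G$, and set
$$d(G)=\bar p-q+\iota(G).$$
When $\iota(G)=0$, this is the usual number of degrees of freedom. We use two assumptions.

**[A]** $nh_n^2\to0$, and the drift $\mu_t$ of $\mathbb X_t$ is progressively measurable with $\mathbb E|\mu_t|^2\le C_0$ and $\mathbb E|\mu_t-\mu_s|^2\le C_0|t-s|$.

**[G]** $G$ has no directed cycle, no edge $\leftrightarrow$ joins a node to one of its ancestors, and $d(G)\ge1$.

Under [A], suprema of $\mathbb P_\theta$ also run over all drifts with the given constant $C_0$.

**Remark 1.** Lipschitz drift coefficients and bounded moments, as assumed in [10], imply the drift conditions in [A]. The condition $nh_n^2\to0$ includes both the fixed-horizon and the ergodic sampling schemes used there for the null limits. Diagrams satisfying [G] are ancestral graphs in the sense of Richardson and Spirtes [11]. They have at most one edge between two nodes. Deleting edges preserves [G] and increases $d$.

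## 3. SEM without identifiability

With $\Delta_i\mathbb X=\mathbb X_{ih_n}-\mathbb X_{(i-1)h_n}$, set
$$\mathbb Q_n=\frac1{nh_n}\sum_{i=1}^n\Delta_i\mathbb X\,\Delta_i\mathbb X^\top,\qquad \mathrm F(\mathbb Q,\mathbf\Sigma)=\log\det\mathbf\Sigma-\log\det\mathbb Q+\operatorname{tr}(\mathbf\Sigma^{-1}\mathbb Q)-p .$$
Let $\mathcal M(G)$ be the closure in $\mathbb S_+$ of $\mathbf\Sigma(\mathbb R^q)\cap\mathbb S_+$. The unconstrained and constrained quasi-likelihood ratio statistics are
$$\mathbb T_n(G)=n\inf_{\mathbf\Sigma\in\mathcal M(G)}\mathrm F(\mathbb Q_n,\mathbf\Sigma),\qquad \mathbb T_n^+(G)=n\inf_{\theta\in\Theta}\mathrm F(\mathbb Q_n,\mathbf\Sigma(\theta)).$$
Both are set to zero if $\mathbb Q_n$ is singular. Taking the closure does not change the first infimum. In it, the fitted covariance matrix must be positive definite, but the variances of the factors and of the errors may have either sign.

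**Theorem 1.** Assume [A] and [G].

(i) For every compact $\mathcal K\subset\Theta$ and every $c>0$,
$$\limsup_{n\to\infty}\ \sup_{\theta\in\mathcal K}\mathbb P_\theta\bigl(\mathbb T_n(G)>c\bigr)\le\mathbb P\bigl(\chi^2_{d(G)}>c\bigr).$$

(ii) Let $\theta\in\Theta$, and suppose that no latent node meeting an edge of $G$ is detached. Then $\mathbb P_\theta(\mathbb T_n(G)=\mathbb T_n^+(G))\to1$ and $\mathbb T_n(G)\xrightarrow{d}\chi^2_{d(G)}$.

Hence the rejection region $\{\mathbb T_n(G)>\chi^2_{d(G)}(\alpha)\}$ has asymptotic size exactly $\alpha$. The constrained statistic behaves differently.

**Theorem 2.** Under [A] and [G], for every $c>0$,
$$\sup_{\mathcal K}\ \limsup_{n\to\infty}\ \sup_{\theta\in\mathcal K}\mathbb P_\theta\bigl(\mathbb T_n^+(G)>c\bigr)=\mathbb P\bigl(\chi^2_{\bar p-q+k}>c\bigr),$$
where $\mathcal K$ runs over the compact subsets of $\Theta$.

**Remark 2.** The upper bound in Theorem 2 is the usual projection bound, and the theorem says that it cannot be improved. Requiring nonzero weights does not help, because the proof of the lower bound also applies to nonzero weights of order $o(n^{-1/2})$.

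**Remark 3.** Theorem 1 concerns the global infimum. The best fit may be separated from the true value by points where a factor variance is infinite. The coordinates of Lemma 4 are smooth across those points.

For a saturated structural model there is a bound for every sample size. Let $Y_{1,n},\dots,Y_{k,n}$ be independent, with
$$Y_{a,n}\sim\mathrm{Beta}\Bigl(\frac{n-m-a+1}2,\ \frac{m+a-3}2\Bigr),$$
and $Y_{a,n}=1$ if the second parameter is zero.

**Theorem 3.** Assume [G]. Suppose that every two nodes of $G$ are joined and that $n\ge p$.

(i) Let $\varepsilon$ have no drift, let all $\psi_{aj}>0$, and let the $\lambda_a$ be arbitrary real numbers. Let $f$ in (1.2) be any process independent of $\varepsilon$ for which $\mathbb Q_n>0$ almost surely. Then for all $h_n>0$ and $c>0$,
$$\mathbb P\bigl(\mathbb T_n(G)>c\bigr)\le\mathbb P\Bigl(-n\sum_{a=1}^k\log Y_{a,n}>c\Bigr).$$

(ii) For the model (1.1)–(1.2) without drifts,
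$$\sup_{\theta\in\Theta}\mathbb P_\theta\bigl(\mathbb T_n(G)>c\bigr)\ge\mathbb P\Bigl(-n\sum_{a=1}^k\log Y_{a,n+1}>c\Bigr).$$

Since $\sum_{a\le k}(m+a-3)=d(G)$, both bounds tend to $\mathbb P(\chi^2_{d(G)}>c)$. Part (i) needs no compactness, and it allows the factors to have jumps or stochastic volatility.

## 4. SSEM without identifiability

We apply the selection rule of [10], which comes from Suzuki and Yoshida [16], to the weights. Fix a compact $\mathcal K\subset\Theta$. Let $\hat\theta_n$ minimize $\mathrm F(\mathbb Q_n,\mathbf\Sigma(\theta))$ over $\mathcal K$, and let $\hat\beta_e$ be its weights. For fixed $\gamma,\delta>0$ and positive sequences $\nu_{1,n},\nu_{2,n}$, put
$$\kappa_e=\nu_{1,n}|\hat\beta_e|^{-\gamma}1_{\{|\hat\beta_e|\ge\delta\}}+\nu_{2,n}1_{\{|\hat\beta_e|<\delta\}}.$$
The minimizer of $\sum_e\{(\beta_e-\hat\beta_e)^2+\kappa_e|\beta_e|\}$ has support
$$\hat G_n=\{e\in G:|\hat\beta_e|>\kappa_e/2\}.\tag{4.1}$$
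The selected diagram is then refitted and tested. Let $G_\theta$ consist of the edges with nonzero weight at $\theta$.

**Theorem 4.** Assume [A], [G], $\nu_{1,n}\to0$ and $\sqrt n\,\nu_{2,n}\to\infty$. Let $\theta\in\mathcal K$ have $q_0$ nonzero coordinates, and let its nonzero weights exceed $\delta$ in absolute value. Then $\mathbb P_\theta(\hat G_n=G_\theta)\to1$, and both $\mathbb T_n(\hat G_n)$ and $\mathbb T_n^+(\hat G_n)$ converge in distribution to
$$\chi^2_{\bar p-q_0+\iota(G_\theta)}.$$

Selection therefore stays consistent where $\theta$ is not identified. However, the count $\bar p-q_0$, proved in [10] under identifiability, must be raised by one for each detached factor. With this correction, the probability of rejecting a correct selected model is controlled uniformly.

**Theorem 5.** Assume [A] and [G]. Let $\hat G_n$ be obtained in either of the following ways.

(a) It is given by (4.1), with $\sqrt n\,\nu_{2,n}\to\infty$.

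(b) It minimizes $\mathbb T_n(H)-\nu_nd(H)$ over $H\subset G$, where $\nu_n\ge\chi^2_{j+1}(\alpha)-\chi^2_j(\alpha)$ for $d(G)\le j<d(\emptyset)$.

Then
$$\limsup_{n\to\infty}\ \sup_{\theta\in\mathcal K}\mathbb P_\theta\Bigl(\mathbf\Sigma(\theta)\in\mathcal M(\hat G_n),\ \ \mathbb T_n(\hat G_n)>\chi^2_{d(\hat G_n)}(\alpha)\Bigr)\le\alpha .$$

In (b) the penalty may be bounded, so the selection need not be consistent.

## 5. Examples

### 5.1. Three factors with two indicators each

The model in Section 5.2 of [10] has $m=k=3$ and $G=\{1\leftrightarrow2,\ 1\to3,\ 2\to3\}$. Here $\bar p=21$, $q=15$ and $d(G)=6$. For $\alpha=0.05$ and the parameter space $\Theta$, Theorems 1, 2 and 4 give the following values.

| Test | True parameter | Nominal law | Actual law | Rejection probability |
|---|---|---|---|---|
| $\mathbb T_n$ | least favourable | $\chi^2_6$ | $\chi^2_6$ | 0.050 |
| $\mathbb T_n^+$ | least favourable | $\chi^2_6$ | $\chi^2_9$ | 0.182 |
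| sparse, count $\bar p-q_0$ | one nonzero weight | $\chi^2_8$ | $\chi^2_9$ | 0.078 |
| sparse, count $\bar p-q_0$ | no nonzero weight | $\chi^2_9$ | $\chi^2_{12}$ | 0.153 |

Theorem 3 applies with $Y_{a,n}\sim\mathrm{Beta}((n-2-a)/2,\,a/2)$. The quantile differences in Theorem 5(b) are below $1.5$, so Akaike's penalty $\nu_n=2$ is allowed.

### 5.2. Vanishing second loadings

Let $k=2$ and $m=6$. Let $G$ contain $1\leftrightarrow2$, all arrows from $\{1,2\}$ to $\{3,4,5,6\}$, and all edges $\leftrightarrow$ between $\{3,4\}$ and $\{5,6\}$. Then [G] holds, with $\bar p=36$, $q=25$ and $d(G)=11$.

Define $\theta_*$ by $\lambda_1=\lambda_2=0$, $\mathbf\Omega_{11}=\mathbf\Omega_{22}=2$, $\mathbf\Omega_{12}=1$ and
$$(\mathbf B_{a1},\mathbf B_{a2})=(1,1)\quad(a=3,4),\qquad(\mathbf B_{a1},\mathbf B_{a2})=(1,-1)\quad(a=5,6).$$
The other weights are zero and the other variances are one.

**Proposition 1.** Under [A],
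$$\liminf_{n\to\infty}\mathbb P_{\theta_*}\bigl(\mathbb T_n(G)>\chi^2_{11}(\alpha)\bigr)\ge\tfrac12\alpha+\tfrac12\mathbb P\bigl(\chi^2_{12}>\chi^2_{11}(\alpha)\bigr)>\alpha .$$

Thus the condition $\lambda_a\ne0$ cannot be removed from Theorem 1.

## 6. Proofs

For $a>k$ we set $\lambda_a=1$ and read the index $a2$ as $a1$. The formulas in the first lemma are standard. Part (i) is the regression property of ancestral graphs [11], and part (iii) is instrumental variable estimation as in Bollen [3].

**Lemma 1.** Assume [G].

(i) For every $\theta\in\mathbb R^q$ and $c\in\mathrm{pa}(a)$, we have $((\mathbb I-\mathbf B)\mathbf\Phi)_{ac}=0$. Hence, when $\mathbf\Phi>0$,
$$\mathbf B_{a,\mathrm{pa}(a)}=\mathbf\Phi_{a,\mathrm{pa}(a)}\bigl(\mathbf\Phi_{\mathrm{pa}(a),\mathrm{pa}(a)}\bigr)^{-1},\qquad\mathbf\Omega=(\mathbb I-\mathbf B)\mathbf\Phi(\mathbb I-\mathbf B)^\top.\tag{6.1}$$

(ii) At $\theta\in\Theta$, a latent node $a$ is detached if and only if $\mathbf\Phi_{ab}=0$ for all $b\ne a$.

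(iii) There are an open set $O\supset\mathbf\Sigma(\Theta)$ and a smooth map on $O$ that sends $\mathbf\Sigma(\theta)$ to the weights of $\theta$, for every $\theta\in\mathbb R^q$ with $\mathbf\Sigma(\theta)\in O$.

(iv) Let $\theta_*\in\Theta$, and let $J\subset\{1,\dots,k\}$ contain all nodes detached at $\theta_*$. Write $\theta=(\vartheta,\lambda_J)$. There is a smooth map $\varphi$, defined near $(\mathbf\Sigma(\theta_*),\lambda_{*J})$, such that $\varphi(\mathbf\Sigma(\theta),\lambda_J)=\vartheta$ whenever $\theta\in\mathbb R^q$ and the left side is defined. In particular, $\partial_\vartheta\mathbf\Sigma(\theta_*)$ has rank $q-|J|$.

*Proof.* (i) The entry equals $\sum_b\mathbf\Omega_{ab}((\mathbb I-\mathbf B)^{-1})_{cb}$. The second factor vanishes unless $b$ is $c$ or an ancestor of $c$. Such a $b$ is an ancestor of $a$, so the first factor vanishes.

(ii) Suppose that $\mathbf\Phi_{ab}=0$ for $b\ne a$. By (6.1), row and column $a$ of $\mathbf B$ vanish, and then $\mathbf\Omega_{ab}=0$ for $b\neq a$. The converse is immediate.

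(iii) The $m\times m$ matrix $\tilde{\mathbf\Sigma}=(\mathbf\Sigma_{a1,b2})$ equals $\mathbf\Phi\operatorname{Diag}(\lambda)$. Let $O$ be the set where all its principal minors are nonzero. By (i), the first formula in (6.1) holds with $\tilde{\mathbf\Sigma}$ in place of $\mathbf\Phi$. For an edge $a\leftrightarrow b$, (i) also gives
$$\mathbf\Omega_{ab}=\sum_{c\in(\{b\}\cup\mathrm{pa}(b))\setminus\mathrm{pa}(a)}((\mathbb I-\mathbf B)\mathbf\Phi)_{ac}\,(\mathbb I-\mathbf B)_{bc}.$$
Here $c\ne a$ by [G]. So the sum involves only $\mathbf B$ and off-diagonal entries $\mathbf\Phi_{c'c}=\mathbf\Sigma_{c'1,c1}$.

(iv) For a latent $a\notin J$, choose $b\ne a$ with $\mathbf\Phi_{*ab}\ne0$. Then $\lambda_a=\mathbf\Sigma_{a2,b1}/\mathbf\Sigma_{a1,b1}$. We recover in turn $\mathbf\Phi=\tilde{\mathbf\Sigma}\operatorname{Diag}(\lambda)^{-1}$, the pair $(\mathbf B,\mathbf\Omega)$ from (6.1), and $\mathbf\Psi=\mathbf\Sigma-\mathbf\Lambda\mathbf\Phi\mathbf\Lambda^\top$. ∎

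Given $\mathbf\Sigma_*\in\mathbb S_+$, we equip $\mathbb S$ with the inner product
$$\langle U,U'\rangle=\tfrac12\operatorname{tr}(\mathbf\Sigma_*^{-1}U\mathbf\Sigma_*^{-1}U').$$
Norms and distances in $\mathbb S$ refer to it, and $Z$ is a standard normal vector of this Euclidean space.

**Lemma 2.** Assume [A]. Let the true covariance structures $\mathbf\Sigma_n$ converge to $\mathbf\Sigma_*$, and let $\mathcal N\subset\mathbb S_+$ contain every $\mathbf\Sigma_n$. On a suitable probability space,
$$n\inf_{\mathbf\Sigma\in\mathcal N}\mathrm F(\mathbb Q_n,\mathbf\Sigma)=\operatorname{dist}^2\bigl(Z,\sqrt n(\mathcal N-\mathbf\Sigma_n)\bigr)+o(1)\quad\text{a.s.}$$
Moreover, $\mathbf\Sigma-\mathbf\Sigma_n=O_p(n^{-1/2})$ uniformly over all $\mathbf\Sigma$ with $\mathrm F(\mathbb Q_n,\mathbf\Sigma)\le\mathrm F(\mathbb Q_n,\mathbf\Sigma_n)$.

*Proof.* See Appendix 7.1. ∎

**Lemma 3.** Let $E_1,\dots,E_r$ be orthonormal random elements of $\mathbb S$. Suppose that each $E_i$ is a measurable function of $(\langle Z,E_j\rangle)_{j<i}$. Then $\|Z-\sum_i\langle Z,E_i\rangle E_i\|^2\sim\chi^2_{\bar p-r}$.

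*Proof.* Condition on the first $i$ inner products. By induction on $i$, the remainder $Z-\sum_{j\le i}\langle Z,E_j\rangle E_j$ is standard normal on the orthogonal complement of $E_1,\dots,E_i$. The induction continues because $E_{i+1}$ is then a fixed unit vector of that complement. ∎

We now introduce the new coordinates. Let $t\in\mathbb R^m$, $\mathbf D=\operatorname{Diag}(t)$ and $x=(x_e)_{e\in G}$. Put $\mathbf P_{ab}=x_e$ if $e$ is $b\to a$, and $\mathbf H_{ab}=\mathbf H_{ba}=x_e$ if $e$ is $a\leftrightarrow b$. All other entries of $\mathbf P$ and $\mathbf H$ are zero. Define
$$\mathbf R(t,x)=(\mathbb I-\mathbf{PD})^{-1}\bigl(\mathbf H+\mathbf P+\mathbf P^\top-\mathbf{PDP}^\top\bigr)(\mathbb I-\mathbf{PD})^{-\top}.$$
This is a polynomial, because $\mathbf{PD}$ is nilpotent. If $\mathbf D$ is invertible, expanding $(\mathbb I-\mathbf{PD})\mathbf D^{-1}(\mathbb I-\mathbf{PD})^\top$ shows that
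$$\mathbf B=\mathbf{PD},\quad\mathbf\Omega=\mathbf D^{-1}+\mathbf H\qquad\Longrightarrow\qquad\mathbf\Phi=\mathbf D^{-1}+\mathbf R(t,x).\tag{6.2}$$

For $a\le k$, let $\ell_a\in\mathbb R^2$, let $C_a$ be a symmetric $2\times2$ matrix with off-diagonal entry $c_a\ne0$, and put $t_a=\ell_a^{(1)}\ell_a^{(2)}/c_a$. For $a>k$, let $\ell_a=1$, let $C_a\ne0$ be a scalar, and put $t_a=1/C_a$. A bar places a vector in its block of $\mathbb R^p$, with zeros elsewhere. Set
$$\mathbf S(\ell,x,C)=\operatorname{Diag}(C_1,\dots,C_m)+\sum_{b,c}\mathbf R_{bc}(t,x)\,\bar\ell_b\bar\ell_c^\top .$$
Let $x^{(a)}$ be the subvector of $x$ indexed by the edges meeting $a$.

**Lemma 4.** Assume [G].

(i) For $\theta\in\Theta$ we have $\mathbf\Sigma(\theta)=\mathbf S(\ell,x,C)$, where $\ell_a=(1,\lambda_a)^\top$ for $a\le k$, $C_a=\mathbf\Omega_{aa}\ell_a\ell_a^\top+\mathbf\Psi_{aa}$, and $x_e$ is $\mathbf B_{ab}\mathbf\Omega_{bb}$ or $\mathbf\Omega_{ab}$ according to the type of $e$.

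(ii) For $a\le k$,
$$\mathbf S=\mathbf S_0+\bar\ell_a\,g(x^{(a)})^\top+g(x^{(a)})\,\bar\ell_a^\top+\mathbf N(\ell_ax^{(a)\top}),\qquad g(u)=\sum_{b\ne a}(\mathbf Au)_b\,\bar\ell_b .\tag{6.3}$$
Here $(\mathbf Ax^{(a)})_b$ is the part of $\mathbf R_{ab}$ linear in $x^{(a)}$, and $\mathbf N$ is a polynomial with no terms of degree below two. The matrices $\mathbf S_0$ and $\mathbf A$ and the coefficients of $\mathbf N$ are continuous in the remaining coordinates and do not involve $\ell_a$ or $x^{(a)}$.

(iii) If $\mathbf S(\ell,x,C)>0$, then $\mathbf S(\ell,x,C)\in\mathcal M(G)$.

*Proof.* Part (i) is (6.2) with $t_a=1/\mathbf\Omega_{aa}$.

For (ii), replace $(t_a,x^{(a)})$ by $(s^{-2}t_a,sx^{(a)})$. By the definition of $\mathbf R$, this multiplies its row $a$ and its column $a$ by $s$. Hence every monomial of $\mathbf R_{bc}$ satisfies
$$\deg_{x^{(a)}}=2\deg_{t_a}+1_{\{b=a\}}+1_{\{c=a\}}.\tag{6.4}$$
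Since $t_a$ is quadratic in $\ell_a$, every monomial of $\mathbf S$ has the same degree in $\ell_a$ as in $x^{(a)}$. It is therefore a monomial in the entries of $\ell_ax^{(a)\top}$. By (6.4), the terms of degree one contain no $t_a$ and come from entries with exactly one index equal to $a$. This gives (6.3).

For (iii), suppose first that all $t_a\ne0$. By (ii), we can rescale $(\ell_a,x^{(a)})$ so that $\ell_a^{(1)}=1$ without changing $\mathbf S$. Define $\mathbf B$ and $\mathbf\Omega$ by (6.2), and put $\mathbf\Psi_{aa}=C_a-\ell_a\ell_a^\top/t_a$. This block is diagonal for $a\le k$ and zero for $a>k$. So $\mathbf S\in\mathbf\Sigma(\mathbb R^q)$. The general case follows by continuity in $\ell$. ∎

**Proof of Theorem 1.** (i) By compactness, it is enough to treat a sequence $\theta_n\to\theta_*\in\Theta$. Put $\mathbf\Sigma_n=\mathbf\Sigma(\theta_n)$ and $\mathbf\Sigma_*=\mathbf\Sigma(\theta_*)$. Let $J$ be the set of nodes detached at $\theta_*$, and let $r=q-\iota(G)$.

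We construct $E_1,\dots,E_r$ as in Lemma 3, depending on $n$, with the following property. For each fixed value of $Z$ and all large $n$, there is $\mathbf S_n\in\mathcal M(G)$ with
$$\sqrt n(\mathbf S_n-\mathbf\Sigma_n)=\sum_{i=1}^r\langle Z,E_i\rangle E_i+o(1).\tag{6.5}$$
Lemmas 2 and 3 then bound $\mathbb T_n(G)$ by a $\chi^2_{d(G)}$ variable plus $o(1)$, which proves (i). Below, $Z$ is fixed and limits are taken as $n\to\infty$.

*Step 1. The identified coordinates.* Write $\theta=(\vartheta,\lambda_J)$. By Lemma 1(iv), the smallest singular value of $\partial_\vartheta\mathbf\Sigma(\theta_n)$ is bounded away from zero. Let $E_1,\dots,E_{q-|J|}$ be a nonrandom orthonormal basis of its range. A change of $\vartheta$ of order $n^{-1/2}$, determined by these inner products, moves $\mathbf\Sigma_n$ by
$$n^{-1/2}\sum_{i\le q-|J|}\langle Z,E_i\rangle E_i+O(n^{-1}).$$

Express the new point in the coordinates of Lemma 4(i). Let stars denote the coordinates of $\theta_*$. Then
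$$x\to x_*,\quad C\to C_*,\quad\ell_b\to\ell_{*b}\ \ (b\notin J),\quad\text{all }|\ell_b|\text{ are bounded away from }0\text{ and }\infty.\tag{6.6}$$
Note that $x_*^{(a)}=0$ for $a\in J$. Also, (6.6) keeps $t$ bounded, because $c_{*a}=\lambda_{*a}\mathbf\Omega_{*aa}\ne0$.

*Step 2. One move for each detached node.* Visit, in increasing order, the $|J|-\iota(G)$ nodes $a\in J$ that meet an edge. Suppose that (6.6) holds on arrival at $a$. The vector $\ell_a$ still has its true value $(1,\lambda_{n,a})^\top$.

We first show that the map $g$ in (6.3) is bounded below. Consider a monomial of $\mathbf R$ that is linear in $x^{(a)}$ and contains $t_b$ for some $b\in J$. By (6.4), it contains at least two factors from $x^{(b)}$. At most one of them belongs to $x^{(a)}$, so its contribution to $\mathbf A$ tends to zero. Hence $\mathbf A$ converges to its value at $(t_*,x_*)$, even though earlier moves may have changed the $t_b$ with $b\in J$. By (6.2) and (6.4), this limit represents the derivative of $\mathbf\Phi$ in $x^{(a)}$ at $\theta_*$, which is injective by (6.1). The $\bar\ell_b$ have disjoint supports. So $|g(u)|$ is bounded away from $0$ and $\infty$ for unit vectors $u$.

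Choose a nonrandom unit vector $o_a\in\mathbb R^2$ with $o_a^\top(\mathbf\Sigma_{*aa})^{-1}\ell_a=0$. Let $u=x^{(a)}/|x^{(a)}|$, or let $u$ be the first coordinate vector if $x^{(a)}=0$. The next direction $E$ and a step length $\tau=O(n^{-1/2})$ are defined by
$$U=\bar o_a\,g(u)^\top+g(u)\,\bar o_a^\top,\qquad E=\frac U{\|U\|},\qquad\tau=\frac{\langle Z,E\rangle}{\sqrt n\,\|U\|}.$$
Put $v=|x^{(a)}|\ell_a+\tau o_a$, and replace $(\ell_a,x^{(a)})$ by $(v/|v|,\ |v|u)$. If $v=0$, then $\tau=0$ and we change nothing. Since $v\to0$, property (6.6) is preserved.

The move may turn $\ell_a$ through a large angle. However, it changes the matrix $\ell_ax^{(a)\top}$ by exactly $\tau o_au^\top$, and this matrix tends to zero both before and after the move. By (6.3), $\mathbf S$ changes by
$$\tau U+o(n^{-1/2})=n^{-1/2}\langle Z,E\rangle E+o(n^{-1/2}).$$

*Step 3. Orthogonality.* The direction $E$ depends on $Z$ only through the earlier inner products. Let $E'$ be an earlier direction, and let $E'_{a,-a}$ be its submatrix with rows in block $a$ and columns outside block $a$. Every column of $E'_{a,-a}$ is a multiple of the true vector $\ell_a$. For the directions of Step 1, this holds because the $(a,b)$ block of $\mathbf\Sigma(\theta)$ is $\mathbf\Phi_{ab}\ell_a\ell_b^\top$ and $\lambda_a$ was held fixed. For those of Step 2, it follows from the form of $g$.

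Since $a$ is detached at $\theta_*$, the matrix $\mathbf\Sigma_*$ is the direct sum of block $a$ and the rest. Also, $g(u)$ vanishes on block $a$. Therefore
$$\langle U,E'\rangle=o_a^\top(\mathbf\Sigma_{*aa})^{-1}E'_{a,-a}(\mathbf\Sigma_{*,-a,-a})^{-1}g(u)_{-a}=0 .$$

We have produced $(q-|J|)+(|J|-\iota(G))=r$ orthonormal directions. The final matrix $\mathbf S_n$ satisfies (6.5). It is positive definite for large $n$, so it lies in $\mathcal M(G)$ by Lemma 4(iii).

For a given $n$, a direction may be undefined for some values of $Z$. Whether this happens is determined by the earlier inner products. In that case we complete the orthonormal system measurably from them. Lemma 3 then applies for every large $n$, and for fixed $Z$ this completion is eventually not needed. This proves (i).

(ii) Let $\theta_*$ be the true value. Now $J$ consists of the latent nodes that meet no edge. For such a node and any $\theta\in\mathbb R^q$, we can reset $\lambda_a$ to $\lambda_{*a}$ without changing $\mathbf\Sigma(\theta)$, by adjusting $\mathbf\Omega_{aa}$, $\psi_{a1}$ and $\psi_{a2}$. By Lemma 1(iv) and continuity, every $\mathbf\Sigma\in\mathcal M(G)$ near $\mathbf\Sigma_*$ therefore equals $\mathbf\Sigma(\varphi(\mathbf\Sigma,\lambda_{*J}),\lambda_{*J})$. Hence $\mathcal M(G)$ and $\mathbf\Sigma(\Theta)$ coincide near $\mathbf\Sigma_*$ with a smooth manifold of dimension $r$. By Lemma 2, the two statistics agree with probability tending to one, and they converge to the squared distance from $Z$ to its tangent space. ∎

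**Proof of Theorem 2.** For the upper bound, perform only Step 1 above, with $J=\{1,\dots,k\}$. The resulting parameter lies in $\Theta$ for large $n$, and $q-k$ directions are used.

For the lower bound, fix $\rho\in(0,1)$. Let $\theta_\rho$ have zero weights, $\mathbf\Omega=\rho\mathbb I$, $\lambda_a=1$ and $\psi_{aj}=1-\rho$. Then $\mathbf\Sigma_*=\mathbf\Sigma(\theta_\rho)$ is block diagonal. Each latent block has unit diagonal and off-diagonal entry $\rho$.

Suppose that $\theta_n'\in\Theta$ and $\sqrt n(\mathbf\Sigma(\theta_n')-\mathbf\Sigma_*)\to U$ along a subsequence. Positivity of the variances at $\theta_n'$ gives, for $a\le k$,
$$\lambda_a\mathbf\Phi_{aa}\to\rho,\qquad0<\mathbf\Phi_{aa}\le1+o(1),\qquad\lambda_a^2\mathbf\Phi_{aa}\le1+o(1).$$
Along a further subsequence, $\lambda_a\to l_a\in[\rho,1/\rho]$ and $\mathbf\Phi_{aa}\to\rho/l_a$. The off-diagonal entries of $\mathbf\Phi$ are $O(n^{-1/2})$. By (6.1), so are the weights. Hence $\mathbf\Phi_{ab}=O(n^{-1})$ when $a\ne b$ are not joined.

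It follows that $U$ lies in the following space $\mathcal L(l)$, of dimension $q-k$. The diagonal blocks are arbitrary. For joined nodes, the $(a,b)$ block is a multiple of $\ell_a\ell_b^\top$, with $\ell_a=(1,l_a)^\top$ for $a\le k$ and $\ell_a=1$ otherwise. The other blocks vanish. By Lemma 2,
$$\liminf_n\mathbb T_n^+(G)\ge\min_{l\in[\rho,1/\rho]^k}\operatorname{dist}^2(Z,\mathcal L(l)).$$

Apply the map $U\mapsto\mathbf\Sigma_*^{-1/2}U\mathbf\Sigma_*^{-1/2}$, which makes the inner product independent of $\rho$. It replaces $(1,l_a)^\top$ by a vector whose angle with $(1,1)^\top$ has tangent
$$\frac{|1-l_a|}{1+l_a}\sqrt{\frac{1+\rho}{1-\rho}}\le\sqrt{\frac{1-\rho}{1+\rho}}.$$
As $\rho\to1$, the images of $\mathcal L(l)$ thus converge, uniformly in $l$, to one subspace of dimension $q-k$. So the minimum converges in distribution to $\chi^2_{\bar p-q+k}$, and Fatou's lemma completes the proof. ∎

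**Proof of Theorem 3.** In a complete diagram satisfying [G], every ancestor is a parent. Take any symmetric $\mathbf\Phi$ with nonzero principal minors, and define $(\mathbf B,\mathbf\Omega)$ by (6.1). If $b\to a$, then $\{b\}\cup\mathrm{pa}(b)\subset\mathrm{pa}(a)$, so $\mathbf\Omega_{ab}=0$. Thus a dense set of symmetric matrices $\mathbf\Phi$ is attained. Consequently, $\mathcal M(G)$ consists of all matrices in $\mathbb S_+$ whose off-diagonal blocks have the form $\phi_{ab}\ell_a\ell_b^\top$. Equivalently, after a change of basis within the blocks, the matrix is the direct sum of an $m\times m$ matrix, with one variable from each block, and $k$ scalars.

Let $\mathcal X_a\subset\mathbb R^n$ be spanned by the increment vectors of the variables in block $a$. Write $\mathrm{Gr}$ for the Gram determinant, and $D(u\mid\cdots)$ for the squared distance from $u$ to the span of the listed vectors. For nonzero $w_a\in\mathcal X_a$, put
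$$V(w)=\frac{\mathrm{Gr}(w_1,\dots,w_m)}{\prod_a|w_a|^2},\qquad V_0=\frac{\det\mathbb Q_n}{\prod_a\det(\mathbb Q_n)_{aa}}.$$
The number $V_0$ is invariant under changes of basis within blocks. For given bases $(w_a,w_a')$ of the latent blocks, the minimum of $\mathrm F$ over the corresponding direct sums is
$$\log\frac{\mathrm{Gr}(w)\prod_{a\le k}|w_a'|^2}{\mathrm{Gr}(w,w')}\ \ge\ \log\frac{V(w)}{V_0},$$
with equality when $w_a'\perp w_a$. Hence
$$\mathbb T_n(G)=n\log\bigl(\min_wV(w)/V_0\bigr).\tag{6.7}$$
The minimization is the generalized variance criterion discussed by Kettenring [9].

(i) For $a\le k$, let $u_a$ and $v_a$ be the increment vectors of
$$\mathbb X^{(a2)}-\lambda_a\mathbb X^{(a1)}\qquad\text{and}\qquad\mathbb X^{(a1)}/\psi_{a1}+\lambda_a\mathbb X^{(a2)}/\psi_{a2}.$$
They form a basis of $\mathcal X_a$. For $a>k$, let $v_a$ be the increment vector of $\mathbb X^{(a1)}$. The vector $u_a$ involves only $\varepsilon$ and is uncorrelated with the error part of $v_a$. So the $u_a$ are independent spherical normal vectors, independent of $v=(v_1,\dots,v_m)$. Also,
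$$V_0=V(v)\prod_{a\le k}\frac{D(u_a\mid v,u_1,\dots,u_{a-1})}{D(u_a\mid v_a)}.$$

Start from $w=v$ and update $w_1,\dots,w_k$ in turn. At step $a$, let $\mathcal H$ be the span of the current $w_b$ with $b\ne a$. Choose a unit vector $y_a\in\mathcal H$ of which the projection of $v_a$ onto $\mathcal H$ is a multiple. Replace $w_a$ by a vector of $\mathcal X_a$ making the smallest angle with $y_a$.

As a function of $w_a$, the quantity $V(w)$ is proportional to the squared sine of the angle between $w_a$ and $\mathcal H$. This equals $D(y_a\mid v_a)$ before the update and is at most $D(y_a\mid v_a,u_a)$ after it. So $V(w)$ is multiplied by at most
$$\frac{D(y_a\mid v_a,u_a)}{D(y_a\mid v_a)}=\frac{D(u_a\mid v_a,y_a)}{D(u_a\mid v_a)}.$$
By (6.7),
$$\mathbb T_n(G)\le-n\sum_{a\le k}\log\frac{D(u_a\mid v,u_1,\dots,u_{a-1})}{D(u_a\mid v_a,y_a)}.$$
The two spans in the $a$th ratio are nested, have dimensions $m+a-1$ and $2$, and are determined by $(v,u_1,\dots,u_{a-1})$. Given these vectors, the ratio has the law of $Y_{a,n}$. The ratios are therefore independent, and (i) follows.

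(ii) Take $\lambda_a=1$, $\psi_{aj}=2$ and $\mathbf\Phi=\mathbb I+\sigma^2(\mathbb I-\mathbf 1\mathbf 1^\top/m)$, and let $\sigma\to\infty$. We may write $v_a=\sigma r_a+z_a$, where the normal vectors $r_a,z_a,u_a$ do not depend on $\sigma$ and $\sum_ar_a=0$. Put $r=(r_1,\dots,r_{m-1})$ and $z=\sum_av_a=\sum_az_a$. The $p$ vectors $r,u_1,\dots,u_k,z$ are almost surely linearly independent.

Let $w$ minimize $V$. Since $V(w)\le V(v)\to0$, every limit of the normalized $w_a$ is a linearly dependent family. The only linear relation among the $r_a$ and $u_a$ is $\sum_ar_a=0$, so the limit of each $w_a$ is parallel to $r_a$. We may thus take $w_a=v_a+s_au_a$ with $s_a=o(\sigma)$ for $a\le k$, and $w_a=v_a$ otherwise.

In the Gram determinant, replace $w_m$ by $\sum_aw_a=z+\sum_as_au_a$. This vector lies in a fixed subspace that meets $\operatorname{span}(r)$ only in zero, and $\operatorname{span}(w_1,\dots,w_{m-1})\to\operatorname{span}(r)$. Treating $V_0$ in the same way, we obtain
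$$\sigma^2V(w)\ge(1+o(1))\frac{\mathrm{Gr}(r)\,D(z\mid r,u)}{\prod_a|r_a|^2},\qquad\sigma^2V_0\to\frac{\mathrm{Gr}(r,u)\,D(z\mid r,u)}{\prod_a|r_a|^2\prod_{a\le k}D(u_a\mid r_a)}.$$
Therefore
$$\liminf_{\sigma\to\infty}\mathbb T_n(G)\ge-n\sum_{a\le k}\log\frac{D(u_a\mid r,u_1,\dots,u_{a-1})}{D(u_a\mid r_a)}.$$
The nested spans now have dimensions $m+a-2$ and $1$. So the ratios are independent with the laws of $Y_{a,n+1}$, and Fatou's lemma gives (ii). ∎

**Proofs of Theorems 4 and 5.** Take $\theta_n\in\mathcal K$. Passing to a subsequence, we may assume that $\theta_n$ converges and that $G_{\theta_n}=G_0$ is constant. Lemma 2 gives $\mathbf\Sigma(\hat\theta_n)-\mathbf\Sigma(\theta_n)=O_p(n^{-1/2})$. By Lemma 1(iii), every weight is then estimated with error $O_p(n^{-1/2})$. For $e\notin G_0$, it follows that $|\hat\beta_e|<\min(\delta,\nu_{2,n}/2)$ with probability tending to one. Hence the rule (4.1) satisfies
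$$\mathbb P(\hat G_n\subset G_0)\to1.\tag{6.8}$$

In Theorem 4, $\theta_n=\theta$ is fixed. For $e\in G_0$ we have $|\hat\beta_e|\ge\delta$ and $\kappa_e\le\nu_{1,n}\delta^{-\gamma}<2\delta$ with probability tending to one. Thus $\mathbb P(\hat G_n=G_0)\to1$. Theorem 1(ii) applies to $G_0$, whose number of parameters is $q_0$. This proves Theorem 4.

For Theorem 5, suppose that $\mathbf\Sigma(\theta_n)\in\mathcal M(H)$ with $H\subset G$. By Lemma 1(iii) and continuity, the weights outside $H$ vanish, so $G_0\subset H$. In case (a), (6.8) now shows that the event in the theorem implies
$$\mathbb T_n(G_0)>\chi^2_{d(G_0)}(\alpha),\tag{6.9}$$
outside a set of probability $o(1)$. In case (b), the event gives $d(G_0)\ge d(\hat G_n)$ and
$$\mathbb T_n(G_0)\ge\mathbb T_n(\hat G_n)+\nu_n\{d(G_0)-d(\hat G_n)\}.$$
The condition on $\nu_n$ again yields (6.9). By Theorem 1(i) for $G_0$, the probability of (6.9) is at most $\alpha+o(1)$. ∎

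## References

[1] Andrews, I. and Mikusheva, A. (2016). A geometric approach to nonlinear econometric models. *Econometrica* 84, 1249–1264.

[2] Bollen, K. A. (1989). *Structural Equations with Latent Variables*. Wiley.

[3] Bollen, K. A. (1996). An alternative two stage least squares (2SLS) estimator for latent variable equations. *Psychometrika* 61, 109–121.

[4] Chen, Y., Moustaki, I. and Zhang, H. (2020). A note on likelihood ratio tests for models with latent variables. *Psychometrika* 85, 996–1012.

[5] Cox, G. F. (2024). Weak identification in low-dimensional factor models with one or two factors. arXiv:2211.00329.

[6] Cragg, J. G. and Donald, S. G. (1993). Testing identifiability and specification in instrumental variable models. *Econometric Theory* 9, 222–240.

[7] Drton, M. (2009). Likelihood ratio tests and singularities. *Annals of Statistics* 37, 979–1012.

[8] Guggenberger, P., Kleibergen, F., Mavroeidis, S. and Chen, L. (2012). On the asymptotic sizes of subset Anderson–Rubin and Lagrange multiplier tests in linear instrumental variables regression. *Econometrica* 80, 2649–2666.

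[9] Kettenring, J. R. (1971). Canonical analysis of several sets of variables. *Biometrika* 58, 433–451.

[10] Kusano, S. and Uchida, M. (2023). Structural equation modeling with latent variables for diffusion processes and its application to sparse estimation. arXiv:2305.02655.

[11] Richardson, T. and Spirtes, P. (2002). Ancestral graph Markov models. *Annals of Statistics* 30, 962–1030.

[12] Rindskopf, D. (1984). Structural equation models: empirical identification, Heywood cases, and related problems. *Sociological Methods & Research* 13, 109–119.

[13] Savalei, V. and Kolenikov, S. (2008). Constrained versus unconstrained estimation in structural equation modeling. *Psychological Methods* 13, 150–170.

[14] Schott, J. R. (1984). Optimal bounds for the distributions of some test criteria for tests of dimensionality. *Biometrika* 71, 561–567.

[15] Shapiro, A. (1986). Asymptotic theory of overparameterized structural models. *Journal of the American Statistical Association* 81, 142–149.

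[16] Suzuki, T. and Yoshida, N. (2020). Penalized least squares approximation methods and their applications to stochastic processes. *Japanese Journal of Statistics and Data Science* 3, 513–541.

## 7. Appendix

### 7.1. Proof of Lemma 2

Write $\Delta_i\mathbb X=M_i+A_i$, where the $M_i$ are the independent $N(0,h_n\mathbf\Sigma_n)$ martingale increments. Decompose the drift increment as $A_i=h_n\mu_{(i-1)h_n}+A_i'$. By [A], $\mathbb E|A_i|^2\le C_0h_n^2$ and $\mathbb E|A_i'|^2\le C_0h_n^3$.

The terms $A_iA_i^\top$ and $A_i'M_i^\top$ therefore contribute $O(\sqrt n\,h_n)$ in $L^1$ to $\sqrt n\,\mathbb Q_n$. The terms $h_n\mu_{(i-1)h_n}M_i^\top$ are martingale differences and contribute $O(\sqrt{h_n})$ in $L^2$. The central limit theorem for $M_iM_i^\top/h_n$ now gives
$$Z_n=\sqrt n(\mathbb Q_n-\mathbf\Sigma_n)\xrightarrow{d}Z .$$
By Skorokhod's representation, we may assume almost sure convergence.

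We have $\mathrm F(\mathbb Q,\mathbf\Sigma)=\sum_j(s_j-1-\log s_j)$, where the $s_j$ are the eigenvalues of $\mathbf\Sigma^{-1}\mathbb Q$. Hence $\mathbb Q\to\mathbf\Sigma_*$ and $\mathrm F\to0$ force $\mathbf\Sigma\to\mathbf\Sigma_*$. When both arguments tend to $\mathbf\Sigma_*$,
$$\mathrm F(\mathbb Q,\mathbf\Sigma)=(1+o(1))\|\mathbb Q-\mathbf\Sigma\|^2 .$$
Since $\mathbf\Sigma_n\in\mathcal N$, this proves both assertions with $Z_n$ in place of $Z$. Finally, the distance to $\sqrt n(\mathcal N-\mathbf\Sigma_n)$ is 1-Lipschitz and vanishes at zero, so $Z_n$ may be replaced by $Z$. ∎

### 7.2. Proof of Proposition 1

Let $\theta\in\mathbb R^q$ have $\mathbf\Sigma=\mathbf\Sigma(\theta)$ near $\mathbf\Sigma_*=\mathbf\Sigma(\theta_*)$. Every entry $\phi_{ab}$ of $\mathbf\Phi$ other than $\phi_{11}$ and $\phi_{22}$ equals $\mathbf\Sigma_{a1,b1}$. For $(a,b)=(3,4)$ and $(5,6)$, row $a$ of $(\mathbb I-\mathbf B)\mathbf\Phi$ vanishes in columns $1,2,b$. Hence
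$$\det\mathbf\Phi_{\{1,2,a\},\{1,2,b\}}=0 .$$

These two equations are affine in $u=\phi_{11}\phi_{22}$, $v=\phi_{11}+\phi_{22}$ and $w=\phi_{11}-\phi_{22}$, with coefficients that are polynomials in $\mathbf\Sigma$. At $\mathbf\Sigma_*$ they read
$$\phi_{34}(u-1)=9v-18,\qquad\phi_{56}(u-1)=v+2,\qquad\phi_{34}=6,\quad\phi_{56}=2 .$$
So near $\mathbf\Sigma_*$ we can solve for $u=u_0+u_1w$ and $v=v_0+v_1w$. The coefficients are smooth in $\mathbf\Sigma$, with $u_0=v_0=4$ and $u_1=v_1=0$ at $\mathbf\Sigma_*$.

The identity $w^2=v^2-4u$ is now a quadratic equation in $w$ with a real root. Therefore
$$\mathcal D(\mathbf\Sigma)=(v_0v_1-2u_1)^2+(1-v_1^2)(v_0^2-4u_0)\ge0 .$$
At $\mathbf\Sigma_*$ we have $\mathcal D=0$, $\partial u_0/\partial\phi_{34}=1/4$ and $\partial v_0/\partial\phi_{34}=1/2$. Thus $\partial\mathcal D/\partial\phi_{34}=3$. The quadratic equation also shows that $w\to0$, and hence $\mathbf\Phi\to\mathbf\Phi_*$, as $\mathbf\Sigma\to\mathbf\Sigma_*$.

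For $a=1,2$ we have $\mathbf\Sigma_{a2,b1}=\lambda_a\phi_{ab}$, so $\lambda_a=O(\|\mathbf\Sigma-\mathbf\Sigma_*\|)$. The covariance of the two second indicators is $\lambda_1\lambda_2\phi_{12}$, which is of second order. Consider any limit $U$ of points of $\sqrt n(\mathcal M(G)-\mathbf\Sigma_*)$. Its entry for that covariance is zero, and each vector $(U_{a2,b1})_b$ is a multiple of row $a$ of $\mathbf\Phi_*$.

These conditions define a subspace of codimension $1+5+5=11$, in which the entries $U_{a1,b1}$ are free. Within it, $U$ lies in the half-space $\partial\mathcal D(\mathbf\Sigma_*)[U]\ge0$. The squared distance from $Z$ to this half-space has law $\frac12\chi^2_{11}+\frac12\chi^2_{12}$. Lemma 2 and Fatou's lemma finish the proof. ∎
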